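# Complier mediation effects with instrumental variables: counterexamples and a short proof of corrected formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables allow mediation to be studied when the exposure, and possibly the mediator, share unmeasured causes with the outcome. Rudolph, Williams and Díaz (2021) state ratio formulas for complier interventional direct and indirect effects, using either one instrument or two. We show that their identification theorems are false as printed, so no proof of the literal statements exists. In one example the outcome is unaffected by exposure and mediator, yet each direct-effect formula returns 2/3. In another, the printed estimands are not determined by the observed distribution. We then prove corrected versions of all three theorems, valid for an arbitrary random draw of the mediator. Each follows from one unit-level identity and the same application of the g-formula.

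## 1 Introduction

A mediation analysis asks how much of the effect of an exposure $Z$ on an outcome $Y$ passes through an intermediate variable $M$. In a housing experiment, for example, $Z$ may record moving with a voucher, $M$ neighborhood poverty, and $Y$ later mental health. Families choose whether to move, so $Z$ is confounded. The randomized voucher offer $A$ serves as an instrument for $Z$, and a second instrument $L$ may be available for $M$.

For total effects, Imbens and Angrist (1994) and Angrist, Imbens and Rubin (1996) showed that an instrument identifies the average effect among compliers. Yamamoto (2013) studied natural mediation effects among compliers with one instrument, and Frölich and Huber (2017) did so with two. Sojitra and Syrgkanis (2024) treat the related problem of sequential instruments. Rudolph, Sofrygin and van der Laan (2021) gave a ratio formula for a complier direct effect in which the mediator is drawn from its distribution under $A=0$.

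Rudolph, Williams and Díaz (2021), henceforth RWD, consider the full decomposition into interventional direct and indirect effects (VanderWeele, Vansteelandt and Robins, 2014). Their main results are Theorem 1, for one instrument, and Theorem 2, for two. Their Theorem 3 is a variant for the direct effect alone. We refer throughout to the December 2021 preprint and make no claim about the later journal article (Rudolph, Williams and Díaz, 2024).

**These theorems cannot be proved as printed, because they are false.** There are three main reasons.

1. The regressions in the formulas omit $A$. Under unmeasured confounding, $A$ can predict $Y$ given $Z$ even though the exclusion restriction holds.
2. The estimands draw the mediator from its law under an intervention on $Z$, whereas the formulas use its law under an intervention on $A$. The former law is not identified in general.
3. With one instrument, noncompliers contribute to the numerators of the indirect and total effects.

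We repair these points and give a short proof of the resulting statements. RWD's supplement contains three separate derivations, and we know of no other argument for their two-instrument formulas. Each derivation passes to the covariate distribution among compliers, splits conditional means by compliance type, and changes measure back. We avoid these steps by simplifying the counterfactual outcome before taking any expectation. With two instruments, the argument rests on the identity

$$Y_{A=a,L=l}=C\,Y_{Z=a,M=l}+(1-C)\,Y,$$

where $C$ indicates compliance. The last term does not involve $(a,l)$, so it cancels from the direct, indirect and total contrasts alike.

The ingredients are classical. Unit-level cancellation is the device of Imbens and Angrist (1994), and our Lemma 1 is the g-formula of Robins (1986), which we reprove. Theorem 1(i) is essentially the result of Rudolph, Sofrygin and van der Laan (2021), with $A$ kept in the regression. Theorem 1(ii) uses the subtraction by which Imbens and Rubin (1997) and Abadie (2003) recover complier means. The two-instrument model, its assumptions and the form of its ratio are due to RWD.

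Section 2 sets up the models. Section 3 states the printed claims and their corrections, Section 4 gives the counterexamples, and Section 5 concludes. The Supplementary Materials contain the complete identification proofs.

## 2 Notation and structural causal models

### 2.1 One instrument

We observe $(W,A,Z,M,Y)$, where $W$ is a vector of covariates, $A$ and $Z$ are binary, and

$$
\begin{gathered}
W=f_W(U_W),\qquad A=f_A(W,U_A),\qquad Z=f_Z(W,A,U_Z),\\
M=f_M(W,Z,U_M),\qquad Y=f_Y(W,Z,M,U_Y).
\end{gathered}
$$

The mediator may be multivariate or continuous. The unobserved errors, collectively $U$, may be dependent. RWD explicitly allow unmeasured common causes of $Z$ and $Y$.

### 2.2 Two related instruments

In the second model we also observe a binary $L=f_L(W,A,Z,U_L)$. The mediator is now binary, with $M=f_M(W,Z,L,U_M)$. The other equations are unchanged. We write $M_{z,l}=f_M(W,z,l,U_M)$ and $C_M=M_{Z,1}-M_{Z,0}$.

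### 2.3 Notation for both models

Put $Z_a=f_Z(W,a,U_Z)$, $C=Z_1-Z_0$ and $Y_{z,m}=f_Y(W,z,m,U_Y)$. Let $K$ stand for $M$ in the first model and for $L$ in the second. The outcome under the intervention $A=a,\ K=k$ is

$$
\tilde Y_{a,k}=Y_{Z_a,\,k}\quad\text{(first model)},\qquad
\tilde Y_{a,k}=Y_{Z_a,\,M_{Z_a,k}}\quad\text{(second model)}.
$$

A *draw* is a random mediator value $G$ that is independent of $U$ given $W$. We write $\Gamma(\cdot\mid W)$ for its conditional law. The draws $G_{Z=z}$ and $G_{A=a}$ have the laws, given $W$, of the counterfactual mediators $M_{Z=z}$ and $M_{A=a}$. All outcomes considered, including those indexed by a draw, are assumed integrable.

Let $q(z\mid a,w)=P(Z=z\mid A=a,W=w)$ and $\mu(a,z,k,w)=E(Y\mid A=a,Z=z,K=k,W=w)$. Define

$$
\begin{aligned}
\theta_z(a,G)&=E\Big\{q(z\mid a,W)\int\mu(a,z,k,W)\,\Gamma(dk\mid W)\Big\},\\
\theta(a,G)&=\theta_0(a,G)+\theta_1(a,G),\\
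\psi_{FS}&=E\{q(1\mid 1,W)-q(1\mid 0,W)\}.
\end{aligned}
$$

In the second model, also define

$$
\begin{aligned}
\phi(a,l)&=E\{q(1\mid a,W)\,P(M=1\mid A=a,Z=1,L=l,W)\},\\
\psi_{JFS}&=\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0).
\end{aligned}
$$

A product whose factor $q$ vanishes is taken to be zero.

For continuous $M$, independence statements indexed by $m$ have their customary reading: they hold for fixed regular conditional distributions, simultaneously for all $m$. In particular, $\tilde Y_{a,m}\perp M\mid(A,Z,W)$ allows the condition $M=m$ to be removed from $E(\tilde Y_{a,m}\mid A,Z,M=m,W)$. Gill and Robins (2001) explain why some such convention is needed. None is needed for discrete $M$.

## 3 Definition and identification of complier (in)direct effects

Write $\psi(z,G)=E(Y_{z,G}\mid C=1)$. Given two draws $G_0$ and $G_1$, the complier effects are

$$
\underbrace{\psi(1,G_1)-\psi(0,G_0)}_{\text{total}}
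=\underbrace{\psi(1,G_1)-\psi(1,G_0)}_{\text{indirect}}
+\underbrace{\psi(1,G_0)-\psi(0,G_0)}_{\text{direct}}.
$$

Let $\theta^\circ$ and $\psi^\circ_{JFS}$ be the functionals obtained by deleting $A$ from the regressions of $Y$ and $M$ in $\theta$ and $\psi_{JFS}$. For the contrasts above, RWD assert that

$$
\psi(z,G_{Z=s})-\psi(z',G_{Z=s'})=\frac{\theta^\circ(z,G_{A=s})-\theta^\circ(z',G_{A=s'})}{D}.\tag{P}
$$

Their Theorem 1 is (P) in the first model with $D=\psi_{FS}$. Their Theorem 2 is (P) in the second model with $D=\psi^\circ_{JFS}$. Their Theorem 3 is the direct-effect case in the second model with $D=\psi_{FS}$.

We keep RWD's numbering of assumptions and point out each change.

### 3.1 One instrument

**Theorem 1.** *Let $G$ be a draw, and suppose that the following hold for all $a$ and $m$.*

- **A1** (Exclusion). *The model is that of Section 2.1.*
- **A2** (Monotonicity). $C\ge0$ *almost surely.*
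- **A3** (Exchangeability). *Each of $\tilde Y_{a,m}$, $M_{A=a}$ and $Z_a$ is independent of $A$ given $W$, and $\tilde Y_{a,m}\perp M\mid(A,Z,W)$.*
- **A4** (Positivity). *Almost surely, $0<P(A=1\mid W)<1$ and $\Gamma(\cdot\mid W)\ll P(M\in\cdot\mid A,Z,W)$.*
- **A5** (Relevance). $E(C)\ne0$.

*(i) The complier direct effect is*

$$\psi(1,G)-\psi(0,G)=\frac{\theta(1,G)-\theta(0,G)}{\psi_{FS}}.$$

*(ii) If also $(\tilde Y_{a,m},Z_a)\perp A\mid W$ jointly, as when $A$ is randomized given $W$, then*

$$\psi(z,G)=\frac{\theta_z(z,G)-\theta_z(1-z,G)}{\psi_{FS}},\qquad z=0,1.$$

*For any two draws satisfying A4, the indirect and total effects follow by subtraction.*

Assumptions A1, A2, A3 and A5 are RWD's. Their positivity condition pools the two arms of $A$. We state it within arms, so that $\mu$ is defined wherever it is integrated.

By A3, the law of $G_{A=a}$ is $P(M\in\cdot\mid A=a,W)$. For these draws, the right-hand sides are therefore functionals of the observed distribution. The theorem also applies to RWD's draws $G_{Z=z}$, but their laws must then come from elsewhere. One such case is one-sided noncompliance, $Z_0=0$. Then $M_{Z=0}=M_{A=0}$, and part (i) identifies RWD's own direct effect.

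### 3.2 Two related instruments

**Theorem 2.** *Suppose that the following hold for all $a$ and $l$.*

- **A6** (Exclusion). *The model is that of Section 2.2.*
- **A7** (Monotonicity and common compliance). $M_{Z_a,1}-M_{Z_a,0}=C\ge0$ *almost surely.*
- **A8** (Exchangeability). *Each of $\tilde Y_{a,l}$, $M_{A=a}$ and $Z_a$ is independent of $A$ given $W$. Each of $\tilde Y_{a,l}$ and $M_{Z,l}$ is independent of $L$ given $(A,Z,W)$.*
- **A9** (Positivity). *Almost surely, $0<P(A=1\mid W)<1$ and $0<P(L=1\mid A,Z,W)<1$.*
- **A10** (Relevance). $E(C\,C_M)\ne0$.

*Then $\psi_{JFS}=\psi_{FS}=P(C=C_M=1)$. For all $z,z'\in\{0,1\}$ and all draws $G,G'$,*

$$E(Y_{z,G}-Y_{z',G'}\mid C=C_M=1)=\frac{\theta(z,G)-\theta(z',G')}{\psi_{JFS}}.$$

Taking the draws $G_{A=0}$ and $G_{A=1}$ identifies the double complier direct, indirect and total effects by RWD's ratios, with $A$ restored to the regressions.

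The assumptions are RWD's, with one point made explicit. They write A7 as $C_M=C\ge0$, and we require this under either assignment of $A$. The two forms agree when $A$ is randomized given $W$. Indeed, the event $\{M_{Z_a,1}-M_{Z_a,0}\ne C\}$ depends only on $(W,U_Z,U_M)$. If it is null given $(A=a,W)$, randomization makes it null given $W$. Example 4 shows that the distinction matters otherwise.

For the direct effect alone, the noncompliers' mediators need no restriction.

**Theorem 3.** *Assume A2, A5, A6, A9, and A8 without its condition on $M_{Z,l}$. For every draw $G$,*

$$\frac{\theta(1,G)-\theta(0,G)}{\psi_{FS}}=E\big(Y_{1,M_{1,G}}-Y_{0,M_{0,G}}\mid C=1\big).$$

*If $M_{z,l}=l$ for all $z,l$ almost surely on $\{C=1\}$, this is the direct effect $\psi(1,G)-\psi(0,G)$.*

The hypotheses of the first assertion are those of RWD's Theorem 3. The condition in the second assertion is absent from their statement.

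## 4 Counterexamples

None of the examples has covariates, and a *coin* is a Bernoulli(1/2) variable. Examples 1–3 satisfy RWD's assumptions as well as the versions in Section 3. In these three examples $A$ is independent of all other errors, which gives every required independence from $A$.

### 4.1 Both settings

**Example 1 (all three printed theorems fail).** Let $A$, $C$ and $K$ be independent coins, and set

$$Z=AC,\qquad Y=C.$$

In the first model take $M=K$. In the second take $L=K$ and $M=LC$, so that $C_M=C$ under either assignment. The coin $K$ is independent of $(A,C)$, which gives positivity and the remaining exchangeability conditions.

Since $Y_{z,m}=C$, every effect is zero, however the draws are defined. On the other hand,

$$E(Y\mid Z=1,K)=1,\qquad E(Y\mid Z=0,K)=\tfrac13,\qquad q(1\mid a)=\tfrac a2.$$

Hence $\theta^\circ(1,G)=2/3$ and $\theta^\circ(0,G)=1/3$ for every $G$. Also $\psi_{FS}=1/2$. In the second model $P(M=1\mid Z=1,L=l)=l$, so $\psi^\circ_{JFS}=1/2$. Each of the three printed theorems therefore gives a direct effect of $2/3$. The corrected functional has $\theta(1,G)=\theta(0,G)=1/2$ and gives zero.

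**Example 2 (no formula identifies the printed estimands).** Let $A$, $L$ and $V$ be independent coins. Independently of them, let the type $(Z_0,Z_1)$ be uniform on $\{(0,0),(0,1),(1,1)\}$. Fix $t_0,t_1\in\{0,1\}$, and set $Y_{z,m}=zm$ and

$$
M_{z,l}=\begin{cases}
l&\text{if }C=1,\\
V&\text{if }C=0\text{ and }z=Z_0,\\
t_z&\text{if }C=0\text{ and }z\ne Z_0.
\end{cases}
$$

In the second model A7 holds by construction, and $L$ is independent of $A$, $V$ and the type. This gives A8 and A9. For the first model, treat $L$ as an unobserved part of $U_M$. Then $M$ is a coin independent of $A$ and the type, while $\tilde Y_{a,m}=Z_am$. This gives A3 and A4.

The third case of the display never occurs in the observed data, so the observed distribution does not depend on $(t_0,t_1)$. Yet $P(M_{Z=z}=1)=(1+t_z)/3$. RWD's direct, indirect and total effects are thus, respectively,

$$\frac{1+t_0}{3},\qquad\frac{t_1-t_0}{3},\qquad\frac{1+t_1}{3}.$$

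None of them is identified in either model.

This example locates an error in the first step of RWD's derivations, which replaces $G_{Z=z}$ by $G_{Z=Z_z}$ because $Z_z=z$ among compliers. The law of a draw is computed from everyone with the same covariates. Conditioning on $C=1$ does not change that law.

### 4.2 One-instrument setting

**Example 3 (the indirect-effect ratio fails for any definition of the draws).** Let $A$ and $C$ be coins and let $U_M$ be uniform on $[0,1]$, all independent. Set

$$Z=AC,\qquad M=\mathbf 1\{U_M\le(1+Z)/3\},\qquad Y=(1-Z)M.$$

The errors are independent and $0<P(M=1\mid A,Z)<1$, so A1–A5 hold. Moreover $\theta=\theta^\circ$.

Since $Y_{1,m}=0$, the indirect effect is zero for any two draws. But $\theta(1,G)=P(G=1)/2$, and the means of $G_{A=1}$ and $G_{A=0}$ are $1/2$ and $1/3$. The printed indirect ratio is therefore

$$\frac{1/4-1/6}{1/2}=\frac16.$$

Likewise, the printed total ratio is $-1/6$, while the total effect is $-1/3$ with either $G_{Z=z}$ or $G_{A=a}$. This is why Theorem 1(ii) needs a different formula.

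### 4.3 Two-instrument setting

**Example 4 (A7 is needed under both assignments).** Let $B$, $L$ and $V$ be independent coins, with $A=B$ and $Z=A$. Let $M_{z,l}$ equal $l$ if $z=B$ and $V$ otherwise. Set $Y_{z,m}=z(1-B)\mathbf 1\{m\ne V\}$.

Here $C_M=C=1$, $\tilde Y_{a,l}=0$, $M_{Z,l}=l$, and $M_{A=a}$ is a coin independent of $A$. Thus A6 and A8–A10 hold, and A7 holds at the realized assignment. Since $Y=0$, every ratio vanishes. The direct effect is nevertheless $P(B=0,\,G\ne V)=1/4$ for every draw.

**Example 5 (Theorem 3 needs a condition linking $L$ to $M$).** Let $A$ and $L$ be independent coins, and set $Z=A$, $M=Z$ and $Y=M$. Then $\tilde Y_{a,l}=M_{A=a}=Z_a=a$, so the hypotheses of RWD's Theorem 3 hold. The ratio equals 1 with either $\theta$ or $\theta^\circ$, while the direct effect is 0.

## 5 Conclusion

RWD's identification theorems do not hold as printed. Their direct-effect ratio with one instrument, and all their ratios in Theorem 2, become correct under the assumptions of Section 3 once the regressions include $A$ and the same draws appear on both sides. The one-instrument indirect and total effects require a different formula.

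The proofs explain the difference between the two settings. With one instrument, a noncomplier's outcome still responds to an intervention on $M$, so it cancels only when the draw is held fixed. With two instruments and A7, it responds to neither $A$ nor $L$, so it cancels from every contrast.

Theorem 2 also shows that the joint first stage equals the ordinary first stage. This restriction can be checked against data. We have not studied estimation, but Example 1 shows that estimators consistent for the printed ratios need not be consistent for the causal effects.

## Supplementary Materials

### S1 Identification proofs

#### S1.1 The g-formula

**Lemma 1.** *Under the hypotheses of any of Theorems 1–3,*

$$\psi_{FS}=P(C=1)>0\qquad\text{and}\qquad\theta(a,G)=E(\tilde Y_{a,G}).$$

*If $(\tilde Y_{a,k},Z_a)\perp A\mid W$ for all $k$, then also $\theta_z(a,G)=E(\mathbf 1\{Z_a=z\}\,\tilde Y_{a,G})$.*

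*Proof.* Since $Z_a\perp A\mid W$, we have $q(1\mid a,W)=E(Z_a\mid W)$, so $\psi_{FS}=E(C)$. Monotonicity and relevance give $E(C)=P(C=1)>0$.

We have $Z=Z_a$ on $\{A=a\}$, and $Y=\tilde Y_{a,k}$ on $\{A=a,K=k\}$. Positivity and $\tilde Y_{a,k}\perp K\mid(A,Z,W)$ therefore give, for $\Gamma(\cdot\mid W)$-almost every $k$,

$$q(z\mid a,W)\,\mu(a,z,k,W)=E(\mathbf 1\{Z_a=z\}\,\tilde Y_{a,k}\mid A=a,W).$$

Sum over $z$, and remove the condition $A=a$ using $\tilde Y_{a,k}\perp A\mid W$. Then integrate against $\Gamma(dk\mid W)$ and average over $W$. Because $G\perp U\mid W$, the result is $\theta(a,G)=E(\tilde Y_{a,G})$. Under joint independence, the condition $A=a$ can be removed without summing over $z$, which gives the last claim. ∎

#### S1.2 Proof of Theorem 1

Recall that $\tilde Y_{a,G}=Y_{Z_a,G}$. Either $C=0$ and $Z_0=Z_1$, or $C=1$ and $Z_a=a$. In both cases,

$$
\begin{aligned}
\tilde Y_{1,G}-\tilde Y_{0,G}&=C\,(Y_{1,G}-Y_{0,G}),\\
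\mathbf 1\{Z_z=z\}\,\tilde Y_{z,G}-\mathbf 1\{Z_{1-z}=z\}\,\tilde Y_{1-z,G}&=C\,Y_{z,G}.
\end{aligned}
$$

Take expectations, apply Lemma 1, and divide by $\psi_{FS}=P(C=1)$. The first line gives (i) and the second gives (ii). ∎

#### S1.3 Proof of Theorem 2

By A7, $C_M=C$. If $C=1$, then $Z_a=a$ and, because $M$ is binary, $M_{a,l}=l$. If $C=0$, then $Z_a=Z$ and $M_{Z,l}=M$. Hence, almost surely and for all $(a,l)$,

$$\tilde Y_{a,l}=C\,Y_{a,l}+(1-C)\,Y.$$

Substituting $l=G$ and applying Lemma 1 gives

$$\theta(a,G)=\psi_{FS}\,\psi(a,G)+E\{(1-C)Y\}.$$

Subtracting two such equations proves the formula with denominator $\psi_{FS}$.

It remains to show that $\psi_{JFS}=\psi_{FS}$. By A8 and A9, $P(M=1\mid A,Z,L=l,W)=E(M_{Z,l}\mid A,Z,W)$. Since $ZC_M=ZC=AC$, it follows that

$$\phi(a,1)-\phi(a,0)=E\{E(ZC_M\mid A=a,W)\}=a\,E\{E(Z_1-Z_0\mid A=a,W)\}=a\,E(C).$$

The last step uses $Z_1\perp A\mid W$ and $Z_0\perp A\mid W$ separately. The difference between $a=1$ and $a=0$ is $\psi_{JFS}=E(C)=\psi_{FS}$. ∎

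#### S1.4 Proof of Theorem 3

The outcome $\tilde Y_{a,G}$ depends on $a$ only through $Z_a$, so

$$\tilde Y_{1,G}-\tilde Y_{0,G}=C\,\big(Y_{1,M_{1,G}}-Y_{0,M_{0,G}}\big).$$

Take expectations and apply Lemma 1. Under the additional condition, $M_{z,G}=G$ on $\{C=1\}$, which gives the second assertion. ∎
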